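# A lifted Newton method for stiff nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Orban and Soares Siqueira (2019) for minimizing $\frac12\|F(x)\|^2$ treats the residual $r$ as a variable. Some of its steps update $r$ linearly, and others reset it to $F(x)$. We show that this choice decides how the cost depends on stiffness. We assume that the second and third derivatives of each combination $r^TF$ are bounded in terms of its gradient and of $\|r\|$, and that a short step from the starting point yields a bounded linearized residual. This allows arbitrary, unknown weights on residuals with uniformly independent gradients. Cubically regularized full steps with the linear update, followed by one restoration phase, reach an approximate second-order point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2}+\log\log\kappa)$ evaluations, where $\kappa$ bounds the initial Jacobian. No deterministic method has a better order on this class. With the reset, the same iteration needs $\Omega(\kappa\epsilon^{-3/2})$ steps in the worst case, for every fixed regularization parameter. We also prove quadratic convergence near nondegenerate minimizers, with constants independent of $\kappa$. Finally, a short-step variant finds an $\epsilon$-KKT point under rank-deficient equality constraints in $O(\epsilon^{-3/2})$ evaluations, given bounded residual and derivatives, an error bound and a nearly feasible start.

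**Keywords:** Nonlinear least squares, lifted Newton method, cubic regularization, evaluation complexity, degenerate constraints

## 1 Introduction

We study Newton-type methods for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=\tfrac12\|F(x)\|^2, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^p$ is of class $C^3$ with Jacobian $A(x)$. Orban and Soares Siqueira (2019) compute steps from the lifted problem

$$\underset{x,\,r}{\text{minimize}}\ \tfrac12\|r\|^2\quad\text{subject to } F(x)-r=0, \tag{2}$$

in order to keep $A^TA$ out of their linear systems. After a step $d$, their extrapolation sets $r^+=F(x)+A(x)d$, whereas their inner iteration resets $r^+=F(x+d)$. The next step in $x$ depends on $r^+$ only through the term $\sum_i r_i^+\nabla^2F_i$ of the Hessian, and their local analysis proceeds largely by eliminating $r$. We ask whether, in exact arithmetic, anything is gained by not resetting it.

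The difference appears on stiff problems such as

$$F(x)=\varphi(x)+Tc(x), \tag{3}$$

where $\varphi$ and $c$ have bounded derivatives, the Jacobian of $c$ has uniformly full row rank, and the matrix $T$ is arbitrary. Weighted problems, penalty subproblems and semilinear systems (where $c(x)=x$) have this form. The singular values of $T$ may occupy any number of scales, and the method does not know the decomposition. A step of length $s$ along a curved valley of $f$ can change the true residual by $\|T\|s^2$, and hence the Hessian term by $\|T\|^2s^2$. The linearly updated residual does not contain this error.

Our results are as follows. The first three concern the class defined by Assumptions 1 and 2, which contains (3) uniformly in $T$ when $\|F(x_0)\|$ is bounded. We write $\kappa$ for the order of $\|A(x_0)\|$.

1. With cubic regularization, lifted steps converge globally without a linesearch, an acceptance test or second-order corrections. With one final restoration phase, the cost is $O(\epsilon^{-3/2}+\log\log\kappa)$ evaluations (Theorems 1 and 2). Both terms are necessary for deterministic methods (Theorem 4).
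2. The radius and the constant of quadratic convergence at a nondegenerate minimizer do not depend on $\kappa$ (Theorem 3).
3. Resetting $r$ raises the worst-case cost to $\Omega(\kappa\epsilon^{-3/2})$ for every fixed regularization parameter. Reset steps that keep $f(x_k)\le f(x_0)$ need $\Omega(\sqrt\kappa/\epsilon)$ iterations, however they are damped or regularized (Theorem 5).
4. The same decrease mechanism gives an $O(\epsilon^{-3/2})$ bound for equality constraints that satisfy an error bound but may be rank deficient, for bounded data and a nearly feasible start (Theorem 6).

### Related research

Schittkowski (1988) applies SQP to (2). Albersmeyer and Diehl (2010) study how intermediate variables affect the local contraction of Newton's method, and we borrow the word *lifted* from them.

It has long been understood that primal-dual steps tolerate large weights. Gould (1989) exploits this asymptotically for quadratic penalties. Gulliksson et al. (1997) use augmented systems for least squares with given, possibly infinite, weights. Magisano et al. (2017) report the benefit of independent stress variables in structural mechanics. We are not aware of a global complexity bound that captures the effect.

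Nesterov and Polyak (2006) and Cartis et al. (2011, 2013) develop cubic regularization. Its $O(\epsilon^{-3/2})$ bound involves the Lipschitz constant of $\nabla^2f$, which can be of order $\|T\|^2$ for (3). The bounds of Gould et al. (2019) for the tensor-Newton method and of Yudin and Gasnikov (2026) for Gauss-Newton methods involve Lipschitz constants of derivatives of $F$. All of these grow polynomially with $\|T\|$.

For equality constraints with stationarity tolerance $\epsilon$ and feasibility tolerance $\epsilon_c$, Dimou and O'Neill (2026) obtain $O(\max\{\epsilon^{-3/2},\epsilon_c^{-1}\})$ iterations under linear independence, using a merit function and second-order corrections. Their method is adaptive and needs no nearly feasible start. Goyens and Grapiglia (2026) allow rank deficiency through a Polyak-Łojasiewicz condition, which implies an error bound, and obtain $O(\epsilon_c^{-1/2}\epsilon^{-3/2})$ up to logarithms. Section 6 gives $O(\epsilon^{-3/2}+\log\log\epsilon_c^{-1})$. Its short steps are in the spirit of Cartis et al. (2013).

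Our smoothness assumption is a vector analogue of the $(L_0,L_1)$ condition of Zhang et al. (2020). Potentials formed from a Lagrangian and the previous step are familiar from proximal augmented Lagrangian methods (Xie and Wright, 2021).

### Notation

Unsubscripted norms are Euclidean norms or the induced norms of matrices and tensors. We set

$$H(x,r):=\sum_i r_i\nabla^2F_i(x),\qquad \mathcal L(x,r):=r^TF(x)-\tfrac12\|r\|^2 .$$

At an iterate, $A_k:=A(x_k)$, $H_k:=H(x_k,r_k)$, $\mathcal L_k:=\mathcal L(x_k,r_k)$ and $e_k:=F(x_k)-r_k$. An evaluation provides the problem functions and their derivatives at one point.

## 2 The lifted iteration

Without constraints, the system of Orban and Soares Siqueira (2019, equation (7)) is

$$\begin{bmatrix}H_k+\rho_kI&A_k^T\\A_k&-I\end{bmatrix}\begin{bmatrix}d_k\\u_k\end{bmatrix}=-\begin{bmatrix}A_k^Tr_k\\e_k\end{bmatrix}. \tag{4}$$

With $x_{k+1}=x_k+d_k$ and $r_{k+1}=r_k+u_k$, it reads

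$$A_k^Tr_{k+1}=-(H_k+\rho_kI)d_k,\qquad r_{k+1}=F(x_k)+A_kd_k. \tag{5}$$

Thus $u_k=e_k+A_kd_k$, and $e_{k+1}$ is the first-order Taylor remainder of $F$. Eliminating $u_k$ gives

$$W_kd_k=-A_k^TF(x_k),\qquad W_k:=A_k^TA_k+H_k+\rho_kI.$$

### 2.1 Algorithm

For $\sigma>0$, a vector $d_k$ is a global minimizer of

$$m_k(d):=\tfrac12\|F(x_k)+A_kd\|^2+\tfrac12d^TH_kd+\tfrac13\sigma\|d\|^3$$

if and only if $W_kd_k=-A_k^TF(x_k)$ with $\rho_k=\sigma\|d_k\|$ and $W_k\succeq0$ (Cartis et al., 2011, Theorem 3.1). The last condition says that the matrix in (4) has exactly $p$ negative eigenvalues. The following iteration is therefore well defined.

**Algorithm 2.1** Lifted iteration

1. Set $r_0=0$ and $k=0$.
2. Find $\rho_k$ and a solution of (4) with $W_k\succeq0$ and $\rho_k=\sigma\|d_k\|$.
3. Set $x_{k+1}=x_k+d_k$ and $r_{k+1}=r_k+u_k$, increase $k$, and return to step 2.

The values $f(x_k)$ may be very large along the way. We close the gap between $r$ and $F(x)$ only once, at the end. The test uses the norm

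$$\|r\|_x:=\big(\|r\|^2+\|A(x)^Tr\|^2\big)^{1/2}.$$

**Algorithm 2.2** Restoration from $(x,r)$ with tolerance $\mu$

1. If $\|F(x)-r\|_x\le\mu^2$, return $x$.
2. Compute $b=(I+A(x)A(x)^T)^{-1}(F(x)-r)$ and $a=A(x)^Tb$.
3. Replace $(x,r)$ with $(x-a,r+b)$ and return to step 1.

Step 2 amounts to one solve with the matrix of (4), with $H_k=0$ and $\rho_k=1$.

### 2.2 Decrease of the Lagrangian

Our analysis rests on the following inequality. It is purely algebraic, and $\|A_k\|$ does not appear in it.

**Lemma 1** *Let $(d_k,u_k)$ solve (4) for any $\rho_k$ such that $W_k\succeq0$, and let $e_k=A_ka+b$ for some $a$ and $b$. Then*

$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac12\rho_k\|d_k\|^2-a^TA_k^Tr_k+\tfrac12a^T(H_k+\rho_kI)a+\tfrac12\|b\|^2+\Big[r_{k+1}^Te_{k+1}-\tfrac12d_k^TH_kd_k\Big].$$

**Proof.** Drop the index $k$ and put $M=H+\rho I$. Because $\mathcal L=\frac12\|r\|^2+r^Te$, (5) gives

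$$\mathcal L_{k+1}-\mathcal L_k-r_{k+1}^Te_{k+1}=r_{k+1}^Tu-\tfrac12\|u\|^2-r^Te=u^Te-d^TMd-\tfrac12\|u\|^2 .$$

We have $A(d+a)=u-b$ and $a^TMd=-(Aa)^Tr_{k+1}=-a^TA^Tr-(e-b)^Tu$. Hence

$$0\le\tfrac12(d+a)^TW(d+a)=\tfrac12d^TMd-a^TA^Tr-u^Te+\tfrac12a^TMa+\tfrac12\|u\|^2+\tfrac12\|b\|^2 .$$

Add this nonnegative quantity to the right-hand side of the first identity. □

## 3 Global convergence

Fix a residual scale $R>0$ and a length scale $\ell>0$, and define

$$\mathcal V(t):=\{x\mid \|F(x)+A(x)v\|\le t\text{ for some }v\text{ with }\|v\|\le\ell/100\}.$$

**Assumption 1** *The starting point lies in $\mathcal V(R)$.*

**Assumption 2** *For all $x$ in the set $\mathcal X$ of points within distance $\ell/10$ of $\mathcal V(3R)$, and all $r\in\mathbb R^p$,*

$$\ell^j\,\|\nabla^j(r^TF)(x)\|\le\big(R^2\|r\|^2+\ell^2\|A(x)^Tr\|^2\big)^{1/2},\qquad j=2,3. \tag{6}$$

Assumption 1 holds if $\|F(x_0)\|\le R$. Assumption 2 places no restriction on the rank or the norm of $A$. It holds for small $\ell$ whenever the second and third derivatives of $F$ are bounded. It also covers (3).

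**Proposition 1** *Let $F=\varphi+Tc$, and let $B$ be the Jacobian of $c$. Suppose that, at $x$, the derivatives of orders one to three of $\varphi$ and $c$ are bounded by $K$, and that $\|B^Ty\|\ge\gamma\|y\|$ for all $y$, with $\gamma>0$. Then (6) holds at $x$, for every $T$, with an $\ell$ that depends only on $R$, $K$ and $\gamma$.*

**Proof.** With $y=T^Tr$, we have $\gamma\|y\|\le\|A^Tr\|+K\|r\|$ and $\|\nabla^j(r^TF)\|\le K(\|r\|+\|y\|)$. Choose $\ell\le\min\{1,\gamma/(2K)\}$ with $\ell^2K(1+K/\gamma)\le R/2$. □

Replacing $F$ with $F(\ell\,\cdot)/R$, we may take $R=\ell=1$. In Sections 3 and 4 we do so, and we fix $\sigma=10^6$. In the original units, this means $\sigma=10^6R^2/\ell^3$, and a gradient tolerance $\epsilon$ enters the bounds as $\epsilon\ell/R^2$. We have not optimized the constants.

The right-hand side of (6) is now $\|r\|_x$. Let $|e|_x:=\max\{r^Te\mid\|r\|_x\le1\}$ be the dual norm. A subscript $k$ on either norm means $x=x_k$. With $A=A(x)$, $b=(I+AA^T)^{-1}e$ and $a=A^Tb$, we have

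$$e=Aa+b,\qquad \|a\|^2+\|b\|^2=\|b\|_x^2=|e|_x^2 . \tag{7}$$

If $u=e+Ad$, then $\|u\|_x^2=u^Te+(d+A^Tu)^TA^Tu$, so that

$$\|u\|_x\le|e|_x+\|d\|+\|A^Tu\|. \tag{8}$$

**Lemma 2** *Let Assumption 2 hold, and let the segment from $x$ to $x'=x+d$ lie in $\mathcal X$, with $s:=\|d\|\le\frac12$. Write $A=A(x)$, $A'=A(x')$ and $E=F(x')-F(x)-Ad$. For all $r$ and for $z\in\{x,x'\}$,*

*(a) $\|r\|_{x'}\le \exp(s)\|r\|_x$;*

*(b) $\|(A'-A)^Tr\|$ and $\|H(x',r)-H(x,r)\|$ are at most $2s\|r\|_z$;*

*(c) $|r^TE|$ and $\|(A'-A)^Tr-H(x,r)d\|$ are at most $s^2\|r\|_z$;*

*(d) $|r^TE-\frac12d^TH(x,r)d|\le\frac13s^3\|r\|_z$;*

*(e) if $M$ is symmetric, $h\ge\max\{1,\|M\|\}$ and $A^TA+M\succeq0$, then $A'^TA'+M\succeq-12hsI$.*

**Proof.** By (6), the derivative of $t\mapsto(r,A(x+td)^Tr)$ has norm at most $s\|r\|_{x+td}$. Grönwall's inequality gives (a). It also shows that the second and third derivatives of $r^TF$ are bounded by $2\|r\|_z$ on the segment, so Taylor's theorem gives (b) to (d).

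For (e), let $\|v\|=1$. There is nothing to prove if $\|A'v\|^2\ge h$. Otherwise, (b) and (7) give $(A'-A)v=Aa+b$ with $\|a\|,\|b\|\le2s\le1$. Then $A(v+a)=A'v-b$, and

$$0\le\|A'v-b\|^2+(v+a)^TM(v+a)\le v^T(A'^TA'+M)v+12hs. \qquad\square$$

We write $s_k:=\|d_k\|$ and $\mu_k:=\max\{s_{k-1},s_k\}$.

**Theorem 1** *Let Assumptions 1 and 2 hold. The iterates of Algorithm 2.1 satisfy $\sigma\sum_{k\ge0}s_k^3\le5$. For all $k\ge1$, we have $x_k\in\mathcal V(3)$,*

$$s_{k-1}\le\tfrac1{50},\qquad\|r_k\|\le2,\qquad\|r_k\|_k\le500,\qquad|e_k|_k\le s_{k-1}^2, \tag{9}$$

*and*

$$\|u_k\|_k\le44000\,\mu_k,\qquad\|A_{k+1}^Tr_{k+1}\|\le1.1\,\sigma\mu_k^2 . \tag{10}$$

**Proof.** We prove by induction that (9) holds together with

$$V_k:=\mathcal L_k+\tfrac1{20}\sigma s_{k-1}^3+\tfrac14\sigma\sum_{j<k}s_j^3\le1 .$$

If (9) holds and $e_k=A_ka+b$ as in (7), then $F(x_k)-A_ka=r_k+b$ with $\|a\|,\|b\|\le1/2500$. Hence $x_k\in\mathcal V(3)$, and (6) gives $\|H_k\|\le500$.

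*The first step.* We have $H_0=0$. Comparing $d_0$ with the vector $v$ supplied by Assumption 1 gives

$$\tfrac12\|r_1\|^2+\tfrac13\sigma s_0^3\le m_0(v)\le\tfrac56 .$$

Thus $s_0\le1/50$ and $\|r_1\|\le2$. By (5), $\|r_1\|_0\le2+\sigma s_0^2\le402$. Lemma 2(a,c) yields (9) for $k=1$, and

$$\mathcal L_1\le\tfrac56-\tfrac13\sigma s_0^3+(2+\sigma s_0^2)s_0^2\le1-\tfrac3{10}\sigma s_0^3 .$$

Therefore $V_1\le1$.

*The length of the next step.* Assume the claims up to index $k\ge1$. Put $s=s_k$ and $t=s_{k-1}$, and decompose $e_k$ by (7), so that $\|a\|^2+\|b\|^2\le t^4$. Then

$$\tfrac12\|r_{k+1}\|^2+s^2\big(\tfrac13\sigma s-250\big)\le m_k(d_k)\le m_k(-a)\le\tfrac12(2+t^2)^2+250t^4+\tfrac13\sigma t^6\le2.01 .$$

If $s\ge1/50$, the second term on the left exceeds $2.5$. Hence $s<1/50$, and then $\|r_{k+1}\|\le3$. It follows that $\|H_j+\rho_jI\|\le20500$ for all $j\le k$, and (5) gives $\|r_{k+1}\|_k\le413$. By Lemma 2(a,c), $\|r_{k+1}\|_{k+1}\le500$ and $|e_{k+1}|_{k+1}\le s^2$.

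*The decrease.* From (5) at index $k-1$ and Lemma 2(b), $\|A_k^Tr_k\|\le21500\,t$. Then (5) and (8) give

$$\|u_k\|_k\le t^2+s+20500\,s+21500\,t\le22000(s+t). \tag{11}$$

Split $r_{k+1}=r_k+u_k$ in the bracket of Lemma 1. By Lemma 2(c,d), the bracket is at most $\frac{500}3s^3+22000(s+t)s^2$. The three terms that precede it sum to at most $21500t^3+10250t^4$. Since $ts^2\le s^3+t^3$, we obtain

$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac12\sigma s^3+\tfrac1{20}\sigma(s^3+t^3).$$

Hence $V_{k+1}\le V_k\le1$. Because $|r_{k+1}^Te_{k+1}|\le500s^2\le\frac15$, this implies

$$\tfrac12\|r_{k+1}\|^2+\tfrac14\sigma\sum_{j\le k}s_j^3\le\tfrac65 .$$

This completes the induction and bounds the series.

*Stationarity.* The first part of (10) follows from (11). By (5) and Lemma 2(c), the vector $A_{k+1}^Tr_{k+1}$ differs from $-\rho_kd_k+H(x_k,u_k)d_k$ by at most $500s^2$. Its norm is therefore at most $(\sigma+44500)\mu_k^2$. □

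Theorem 1 contains no reference to the size of $A$. That size enters only when we ask for a small gradient of $f$ itself.

**Theorem 2** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le1$, and set $\mu=\sqrt{\epsilon/(2\sigma)}$. Stop Algorithm 2.1 at the first $k\ge1$ with $\mu_k\le\mu$, and run Algorithm 2.2 from $(x_{k+1},r_{k+1})$. The output $\hat x$ satisfies*

$$\|\nabla f(\hat x)\|\le\epsilon,\qquad\nabla^2f(\hat x)\succeq-\sqrt{2\sigma\epsilon}\,I .$$

*The two algorithms take at most*

$$N:=3\cdot10^4\,\epsilon^{-3/2}\qquad\text{and}\qquad\big\lceil\log_2\big(1+N+\ln(1+\|A_0\|)\big)\big\rceil$$

*steps, respectively.*

**Proof.** Theorem 1 gives $\sum_{j\ge1}\mu_j^3\le10/\sigma$. Hence $k+1\le2+10/(\sigma\mu^3)\le N$.

Let $\eta_j$ be the value of $|F(x)-r|_x$ after $j$ restoration steps. By (9), $\eta_0\le\mu^2$. The next step has $\|a\|\le\|b\|_x=\eta_j$ and leaves the gap $F(x-a)-F(x)+A(x)a$. By Lemma 2(c) and induction, $\eta_{j+1}\le\eta_j^2$ and $\sum_j\eta_j\le2\mu^2$. All restoration points thus lie within $2\mu^2$ of $x_{k+1}$ and within $2\mu$ of $x_k$, hence in $\mathcal X$. The norms $\|\cdot\|_x$ at these points and at $x_k$ differ by a factor of at most two.

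Let $\alpha(x):=(1+\|A(x)\|^2)^{1/2}=\max_{\|r\|=1}\|r\|_x$, so that $\|e\|_x\le\alpha(x)^2|e|_x$. The whole path from $x_0$ has length at most $N$, and Lemma 2(a) gives $\alpha(x)\le\exp(N)\alpha(x_0)$ along it. Since $\eta_j\le\mu^{2^{j+1}}$ and $\ln\mu\le-1$, the stopping test holds once $2^j\ge1+N+\ln\alpha(x_0)$. This proves the second count.

On exit, $\|F(\hat x)-r_{k+1}\|_{\hat x}\le\mu^2+2\sum_j\eta_j\le5\mu^2$. By (9), (10) and Lemma 2(b),

$$\|\nabla f(\hat x)\|\le1.1\sigma\mu^2+2000\mu^2+5\mu^2\le\epsilon .$$

Similarly,

$$\|H(\hat x,F(\hat x))-H_k\|\le\|F(\hat x)-r_k\|_{\hat x}+2000\mu\le10^5\mu .$$

Lemma 2(e), with $M=H_k+\rho_kI$ and $h=20500$, gives $A(\hat x)^TA(\hat x)+H_k\succeq-(\sigma+492000)\mu I$. Together, these bounds give $\nabla^2f(\hat x)\succeq-2\sigma\mu I$. □

## 4 Local convergence

Let $x^*$ be an accumulation point of Algorithm 2.1 under Assumptions 1 and 2. Since $s_k\to0$, (9) shows that $r_k\to F(x^*)$ along the corresponding subsequence. Passing to the limit in (9), (10) and $W_k\succeq0$ gives $\|F(x^*)\|\le2$, $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$. If this Hessian is nonsingular, the next result shows that the whole sequence $(x_k,r_k)$ converges quadratically.

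**Theorem 3** *There is an absolute constant $C$ with the following property. Let Assumption 2 hold, and let $x^*$ satisfy $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq\lambda I$ with $0<\lambda\le1$. Suppose that $r^*:=F(x^*)$ has norm at most $2$, and set*

$$D_k:=\|x_k-x^*\|+\|r_k-r^*\|_{x^*}.$$

*If $D_k\le\lambda/(2C)$, a step of Algorithm 2.1 gives $D_{k+1}\le CD_k^2/\lambda$.*

**Proof.** All implied constants are absolute. Put $D=D_k$ and $z=x^*-x_k$, and assume that $D/\lambda$ is small. Stationarity gives $\|r^*\|_{x^*}\le2$, so $H^*:=H(x^*,r^*)$ has norm at most $2$. By (6) and Lemma 2(a,b), $\|H_k-H^*\|=O(D)$. Lemma 2(e) with $M=H^*-\lambda I$ then yields $W_k\succeq(\frac12\lambda+\rho_k)I$.

Define $g:=A_k^Tr^*+H_kz$ and $q:=F(x_k)+A_kz-r^*$. By Lemma 2(c), $\|g\|=O(D^2)$ and $|q|_k\le D^2$. Equations (5) become

$$(H_k+\rho_kI)(d_k-z)+A_k^T(r_{k+1}-r^*)=-g-\rho_kz,\qquad r_{k+1}-r^*=q+A_k(d_k-z). \tag{12}$$

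Write $q=A_ka+b$ as in (7), with $a=A_k^Tb$, and let $w=d_k-z+a$. Then

$$W_kw=-g+(H_k-I)a-\rho_k(z-a),\qquad\text{so}\qquad\|w\|\le\frac{O(D^2)+2\rho_kD}{\frac12\lambda+\rho_k}.$$

This first gives $\|w\|=O(D)$, and hence $\rho_k=\sigma\|d_k\|=O(D)$. Used again, it gives $\|w\|=O(D^2/\lambda)$. The same bound holds for $x_{k+1}-x^*=d_k-z$ and, by (12), for $A_k^T(r_{k+1}-r^*)$. Finally, (8) and Lemma 2(a) give $\|r_{k+1}-r^*\|_{x^*}=O(D^2/\lambda)$. □

## 5 Lower bounds

Let $\mathcal P(\kappa)$ be the class of pairs $(F,x_0)$, in any dimensions, that satisfy Assumptions 1 and 2 with $R=\ell=1$ and have $\|A(x_0)\|\le3\kappa$.

### 5.1 Optimality

We use the following result of Carmon et al. (2020, Sections 3 and 4). There is an absolute constant $\bar C$ such that, for each integer $J\ge1$, some smooth $\bar f_J:\mathbb R^J\to\mathbb R$ has the following properties:

- $\bar f_J(0)-\inf\bar f_J\le12J$;
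- its second and third derivatives are bounded by $\bar C$;
- for each deterministic method with access to all derivatives, there is a matrix $U$ with orthonormal columns such that the gradient of $\bar f_J(U^T\cdot)$ has norm greater than one at the first $J$ query points.

The second half of the next proof uses nested perturbations, a classical device in lower bounds for root finding (Brent et al., 1973).

**Theorem 4** *For sufficiently small $\epsilon$ and sufficiently large $\kappa$, every deterministic method needs $\Omega(\epsilon^{-3/2}+\log\log\kappa)$ evaluations on some member of $\mathcal P(\kappa)$ before it queries a point with $\|\nabla f\|\le\epsilon$.*

**Proof.** It suffices to obtain each term separately. For the first, let $\lambda=(2\bar C\epsilon)^{1/2}\le1$, $J=\lfloor\bar C/(24\lambda^3)\rfloor$, $x_0=0$ and

$$F(x)=1+\lambda^3\big(\bar f_J(U^Tx/\lambda)-\bar f_J(0)\big)/\bar C .$$

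Then $F(0)=1$, $F\ge\frac12$, and the second and third derivatives of $F$ are bounded by one. These facts imply $\|\nabla F(0)\|\le1$, so the problem lies in $\mathcal P(\kappa)$. For a suitable $U$, the first $J$ queries have $\|\nabla f\|>\lambda^2/(2\bar C)=\epsilon$.

For the second term, fix a smooth $\theta$ with $\theta(\xi)=0$ for $\xi\le0$ and $\theta(\xi)=1$ for $\xi\ge\frac12$. Let $x_0=0$ and

$$F(\xi,\eta)=\big(\xi-1,\ \kappa\,c(\xi,\eta)\big),\qquad c(\xi,\eta)=\eta-\theta(\xi)\psi(\eta).$$

If the $C^3$ norm of $\psi$ is below an absolute constant, the derivatives of orders one to three of $\theta(\xi)\psi(\eta)$ have norm at most $\frac14$. Then $\partial_\eta c\ge\frac34$, so (6) holds everywhere and the problem lies in $\mathcal P(\kappa)$. If $\|\nabla f\|\le\frac14$, the two components of the gradient give $\kappa^2|c|\le\frac13$ and $|\xi-1|\le\frac13$. Hence $\eta$ is within $\kappa^{-2}$ of the unique fixed point of $\psi$.

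Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Fix a small $\nu\in(0,\frac16]$, and set $\psi_0=0$, $p_0=0$, $w_0=1$ and $w_{i+1}=\nu w_i^3$. At query $i=0,1,\dots$, with second coordinate $\eta_i$, choose $p_{i+1}=p_i\pm2w_{i+1}$ so that $|\eta_i-p_{i+1}|\ge2w_{i+1}$. Answer the query using

$$\psi_{i+1}(\eta)=\psi_i(\eta)+(p_{i+1}-p_i)\,\chi\big((\eta-p_i)/w_i\big).$$

Let $I_i=[p_i-w_i,p_i+w_i]$. Then $I_{i+1}$ lies in the middle half of $I_i$ and excludes $\eta_i$, and $\psi_i\equiv p_i$ on $I_i$. The derivatives of distinct added terms are nonzero on disjoint sets, so each $\psi_i$ has $C^3$ norm $O(\nu)$.

The first $J$ answers are consistent with $\psi=\psi_J$, whose fixed point $p_J$ is at distance at least $w_J=\nu^{(3^J-1)/2}$ from $\eta_0,\dots,\eta_{J-1}$. Success within $J$ queries therefore requires $w_J\le\kappa^{-2}$, that is, $J\ge\log_3\ln\kappa-O(1)$. □

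### 5.2 The cost of resetting the residual

The *reset iteration* is Algorithm 2.1 with $r_{k+1}=F(x_{k+1})$ in step 3. We allow either $r_0=0$ or $r_0=F(x_0)$. The second choice gives the cubic Newton method of Nesterov and Polyak (2006) with a fixed parameter.

**Theorem 5** *Let $\kappa\ge10^3$ and $0<\epsilon\le1$.*

1. *For every $\sigma>0$, there is a member of $\mathcal P(\kappa)$ on which the reset iteration has $\|\nabla f(x_k)\|>\epsilon$ for all $k\le\kappa\epsilon^{-3/2}/400$.*
2. *There is a member of $\mathcal P(\kappa)$ with the following property. Let $x_{k+1}=x_k+\alpha_kd_k$, where*
$$\big(A_k^TA_k+\beta_kH(x_k,F(x_k))+S_k\big)d_k=-A_k^TF(x_k)$$
*for arbitrary $\alpha_k,\beta_k\in[0,1]$ and $S_k\succeq0$. If $f(x_k)\le f(x_0)$ for all $k$, then $\|\nabla f(x_k)\|>\epsilon$ for all $k\le\sqrt\kappa/(40\epsilon)$.*

**Proof.** *Part 1.* Suppose first that $\sigma>\kappa^2/500$. Take $F(\xi)=1-4\epsilon\xi$ and $\xi_0=0$. The step solves $(16\epsilon^2+\sigma|d|)d=4\epsilon F$, so $F$ stays in $[0,1]$ and $0\le d\le2\sqrt{\epsilon/\sigma}$. In the stated range of $k$, we have $\xi_k\le1/(8\epsilon)$, and thus $|f'(\xi_k)|\ge2\epsilon$.

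Now let $\sigma\le\kappa^2/500$. For $x=(\eta,\xi,\zeta)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, take

$$F=\kappa c,\qquad c(x)=\eta+\tfrac12\|\xi\|^2-\tfrac12\|\zeta\|^2 .$$

Since $\|\nabla c\|\ge1=\|\nabla^2c\|$, (6) holds everywhere. Choose $x_0$ with $\|\xi_0\|=2$, $\|\zeta_0\|=1$ and $c(x_0)=1/50$. Then $\|A_0\|=\sqrt6\kappa$, and $v=-\nabla c(x_0)/300$ verifies Assumption 1. We claim that every iterate satisfies

$$|c|\ge10^{-5},\qquad\|\xi\|\ge1,\qquad\|\zeta\|\ge1 . \tag{13}$$

This implies $\|\nabla f\|\ge\kappa^2|c|\ge10$ at every iterate.

If $r_0=0$, the first step is $-t\nabla c(x_0)$ with $0\le t\le1/300$. Then $c(x_1)=\frac1{50}-6t+\frac32t^2\ge1/60000$, and (13) holds at $x_1$.

It remains to consider a step with $r=F(x)$ from a point that satisfies (13). By symmetry, assume $c>0$. For $\rho=\kappa^2c$,

$$W=A^TA+\kappa^2c\,\operatorname{diag}(1,2I,0)\succeq0 .$$

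The solutions of $Wd=-A^TF$ are the vectors $d=(0,0,v)$ with $\zeta^Tv=c$. Some of them have norm $\rho/\sigma$, because $\rho/\sigma\ge c/\|\zeta\|$. These are exactly the global minimizers of the model. Indeed, the model is the sum of a convex quadratic with Hessian $W$ and of $\frac13\sigma\|d\|^3-\frac12\rho\|d\|^2$, and these vectors are the common minimizers of both terms. For each of them, $\xi$ is unchanged, $\|\zeta+v\|\ge\|\zeta\|$, and

$$|c(x+d)|=\tfrac12\|v\|^2=\tfrac12(\kappa^2c/\sigma)^2\ge125000\,c^2\ge c .$$

This proves (13).

*Part 2.* For $x=(\xi,\eta)\in\mathbb R\times\mathbb R^2$, let $\Gamma(\xi)=(\cos\xi,\sin\xi)$ and

$$F(x)=\big(1-4\epsilon\xi,\ \kappa(\eta-\Gamma(\xi))\big),\qquad x_0=(0,\Gamma(0)).$$

If $\hat r$ denotes the last two components of $r$, then $\|\nabla^j(r^TF)\|\le\kappa\|\hat r\|\le\|A^Tr\|$ for $j=2,3$. Also $\|F(x_0)\|=1$ and $\|A_0\|\le3\kappa$, so the problem lies in $\mathcal P(\kappa)$.

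Let $w=\alpha_kd_k$ have first component $\omega$. Multiplying the equation for $d_k$ by $\alpha_kw^T$ and using $\|F(x_k)\|\le1$ gives $\|A_kw\|^2\le\|A_kw\|+\kappa\omega^2$. Hence $\|A_kw\|\le1+\sqrt\kappa|\omega|$, and

$$\kappa\,\|(\cos\omega-1,\ \sin\omega-\omega)\|=\|F(x_{k+1})-F(x_k)-A_kw\|\le3+\sqrt\kappa|\omega| .$$

If $|\omega|\ge2$, the left side is at least $\kappa|\omega|/2$, which is impossible. If $|\omega|<2$, it is at least $\kappa\omega^2/3$, which forces $|\omega|\le5/\sqrt\kappa$. Thus $\xi_k\le1/(8\epsilon)$ in the stated range. The derivative of $f$ along $(1,\Gamma'(\xi))$ is $-4\epsilon(1-4\epsilon\xi)$, so $\|\nabla f(x_k)\|\ge\sqrt2\,\epsilon$. □

Part 2 covers Newton, Gauss-Newton and Levenberg-Marquardt steps with backtracking. It also covers monotone trust-region and adaptive cubic methods with exact subproblem solutions.

## 6 Degenerate equality constraints

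We now add constraints $c(x)=0$ to (1), where $c$ is of class $C^3$ with Jacobian $B$. When $B$ is rank deficient, Proposition 1 does not apply to the penalized residual, but Lemma 1 still does. We replace Assumptions 1 and 2 with the following.

**Assumption 3** *The set $\mathcal M=\{x\mid c(x)=0\}$ is nonempty. There are $K\ge1$ and $\gamma,\vartheta>0$ such that, on $\mathcal N:=\{x\mid\operatorname{dist}(x,\mathcal M)\le\vartheta\}$, the norm $\|F\|$ and the derivatives of orders one to three of $F$ and $c$ are bounded by $K$, and $\|c(x)\|\ge\gamma\operatorname{dist}(x,\mathcal M)$.*

Fix a radius $\tau>0$ and let $\delta=\tau^2$. We apply (4) to $\Phi=(F,c/\tau)$, with lifted residual $(r,-\tau y)$. With $H(x,r,y):=\nabla^2(r^TF-y^Tc)(x)$ and $H_k=H(x_k,r_k,y_k)$, this gives

$$\begin{aligned}A_k^Tr_{k+1}-B_k^Ty_{k+1}&=-(H_k+\rho_kI)d_k,\\ r_{k+1}&=F(x_k)+A_kd_k,\\ \delta y_{k+1}&=-c(x_k)-B_kd_k.\end{aligned} \tag{14}$$

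This is the full system of Orban and Soares Siqueira (2019), with the dual regularization centered at zero instead of $y_k$. We take $x_{k+1}=x_k+d_k$, where $d_k$ is a global minimizer of

$$q_k(d):=\tfrac12\|F(x_k)+A_kd\|^2+\tfrac1{2\delta}\|c(x_k)+B_kd\|^2+\tfrac12d^TH_kd$$

over $\|d\|\le\tau$. The trust-region optimality conditions provide $\rho_k\ge0$ such that (14) holds, $\nabla^2q_k+\rho_kI\succeq0$ and $\rho_k\|d_k\|^2=\rho_k\tau^2$. Their KKT error is

$$\|G_k\|_*:=\|g_k\|+\|F(x_k)-r_k\|+\|c(x_k)\|,\qquad g_k:=A_k^Tr_k-B_k^Ty_k .$$

**Lemma 3** *Let Assumption 3 hold, let $\bar x\in\mathcal M$ and $\bar B=B(\bar x)$, and let $P$ be the orthogonal projector onto $\operatorname{Null}(\bar B^T)$. The nonzero singular values of $\bar B$ are at least $\gamma$, and $P\nabla^2c(\bar x)[v,v]=0$ for all $v\in\operatorname{Null}(\bar B)$.*

**Proof.** Given any $v$ and small $t>0$, let $\bar x+tv_t$ be a point of $\mathcal M$ nearest to $\bar x+tv$. Then $\gamma\|v-v_t\|\le\|\bar Bv\|+O(t)$ and

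$$0=\bar Bv_t+\tfrac12t\nabla^2c(\bar x)[v_t,v_t]+O(t^2).$$

Any limit point $v_0$ of $v_t$ as $t\to0$ therefore satisfies $\bar Bv_0=0$, $P\nabla^2c(\bar x)[v_0,v_0]=0$ and $\gamma\|v-v_0\|\le\|\bar Bv\|$. Take $v\perp\operatorname{Null}(\bar B)$ for the first claim and $v\in\operatorname{Null}(\bar B)$ for the second. □

**Theorem 6** *Under Assumption 3, there are $C,\tau_0>0$, depending only on $K$, $\gamma$ and $\vartheta$, with the following property. Let $\tau\le\tau_0$, $x_0\in\mathcal N$, $\|c(x_0)\|\le\tau^2$, $r_0=F(x_0)$ and $y_0=0$. Then $\|y_k\|\le C$ for all $k$, and $\|G_k\|_*\le C\tau^2$ for some $k\le\lceil\tau^{-3}\rceil+1$.*

**Proof.** Implied constants depend only on $K$, $\gamma$ and $\vartheta$, and $\tau$ is taken sufficiently small. Put $e_k^c:=c(x_k)+\delta y_k$. For $k\ge1$, the vectors $e_k$ and $e_k^c$ are the Taylor remainders of $F$ and $c$ along $d_{k-1}$.

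*Bounded multipliers.* We show by induction that

$$x_k\in\mathcal N,\qquad\|e_k\|,\ \|e_k^c\|\le K\tau^2,\qquad\|y_k\|\le1+3K^2/\gamma . \tag{15}$$

This holds for $k=0$. If it holds at $k$, then $H_k=O(1)$ and $c(x_k)=O(\tau^2)$. A nearest feasible point $\bar x$ satisfies $\bar d:=\bar x-x_k=O(\tau^2)$. The next step thus stays in $\mathcal N$, and Taylor's theorem bounds $e_{k+1}$ and $e_{k+1}^c$ as required.

With the notation of Lemma 3, we have $Pc(x_k)=O(\tau^4)$, $PB_k=O(\tau^2)$ and, for every $y$,

$$\|y\|\le\big(1+O(\tau^2)\big)\big(\|Py\|+\|B_k^Ty\|/\gamma\big). \tag{16}$$

The step $d_k$ minimizes the convex function $q_k+\frac12\rho_k\|\cdot\|^2$. Moreover, $q_k(\bar d)\le f(x_k)+O(\tau^2)$ and $q_k(d_k)\ge f(x_k)-K^2\tau-O(\tau^2)$. Hence

$$\tfrac12\rho_k(\tau^2-\|\bar d\|^2)\le K^2\tau+O(\tau^2),$$

so that $\rho_k\tau\le2K^2+O(\tau)$. The first equation of (14) now gives $\|B_k^Ty_{k+1}\|\le3K^2+O(\tau)$, and the third gives $Py_{k+1}=O(\tau)$. By (16), (15) holds at $k+1$.

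*The gap.* Let $k\ge1$. By (14) and (15), $B_{k-1}d_{k-1}=O(\tau^2)$, and so $\bar Bd_{k-1}=O(\tau^2)$. By Lemma 3, $d_{k-1}$ is within $O(\tau^2)$ of $\operatorname{Null}(\bar B)$, and

$$Pe_k^c=\tfrac12P\nabla^2c(\bar x)[d_{k-1},d_{k-1}]+O(\tau^3)=O(\tau^3). \tag{17}$$

Let $a=\bar B^\dagger e_k^c=O(\tau^2)$, where $\bar B^\dagger$ is the pseudoinverse. The gap of $\Phi$ is $(e_k,e_k^c/\tau)=\Phi'(x_k)a+b$, where

$$b=\big(e_k-A_ka,\ (Pe_k^c+(\bar B-B_k)a)/\tau\big)=O(\tau^2).$$

*The change in the multipliers.* Put $\omega_k:=1+\rho_{k-1}+\rho_k$, $u_k=r_{k+1}-r_k$ and $v_k=y_{k+1}-y_k$. The first equation of (14) at index $k-1$ gives $g_k=O(\omega_k\tau)$. At index $k$, it then gives $A_k^Tu_k-B_k^Tv_k=O(\omega_k\tau)$. Also $u_k=e_k+A_kd_k=O(\tau)$ and, by (17),

$$Pv_k=-P(e_k^c+B_kd_k)/\delta=O(\tau).$$

By (16), $v_k=O(\omega_k\tau)$, and thus $H(x_k,u_k,v_k)=O(\omega_k\tau)$.

*The decrease.* Apply Lemma 1 to $\Phi$. Its bracket equals $\frac12d_k^TH(x_k,u_k,v_k)d_k+O(\tau^3)$, so

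$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac12\rho_k\tau^2+O(\omega_k\tau^3).$$

Here $\mathcal L_k=r_k^TF(x_k)-\frac12\|r_k\|^2-y_k^Tc(x_k)-\frac12\delta\|y_k\|^2=O(1)$ by (15). Sum over $1\le k\le N:=\lceil\tau^{-3}\rceil$, absorb the terms $O(\rho_k\tau^3)$, and use $\rho_0=O(1/\tau)$. This yields

$$\sum_{k=0}^N\rho_k=O(\tau^{-2}+N\tau)=O(N\tau).$$

Hence $\rho_{k-1}+\rho_k=O(\tau)$ for some $k\in\{1,\dots,N\}$. For that index, Taylor's theorem and (14) give

$$g_{k+1}=-\rho_kd_k+H(x_k,u_k,v_k)d_k+O(\tau^2)=O(\tau^2).$$

The other two terms of $\|G_{k+1}\|_*$ are $O(\tau^2)$ by (15). □

**Corollary 1** *Let Assumption 3 hold, and suppose that a point of $\mathcal N$ is known at which $\|c\|$ is below a constant depending only on $K$, $\gamma$ and $\vartheta$. For small $\epsilon,\epsilon_c>0$, a pair $(x,y)$ with*

$$\|\nabla f(x)-B(x)^Ty\|\le\epsilon,\qquad\|c(x)\|\le\epsilon_c$$

*can be computed in $O(\epsilon^{-3/2}+\log\log\epsilon_c^{-1})$ evaluations.*

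**Proof.** We use the step of Yamashita and Fukushima (2001), which minimizes $\|c+Bd\|^2+\|c\|^2\|d\|^2$ at an infeasible point. Comparison with the step to a nearest feasible point bounds the minimum by $O(\|c\|^4)$. Hence $\|d\|=O(\|c\|)$ and $\|c(x+d)\|=O(\|c\|^2)$. These steps therefore reduce $\|c\|$ quadratically, and their total length is of the order of the initial $\|c\|$.

Take $\tau$ to be a small multiple of $\sqrt\epsilon$. Use these steps to reach $\|c\|\le\tau^2$, apply Theorem 6, and use them again with $y$ fixed to reach $\|c\|\le\epsilon_c$. The last phase moves $x$ by $O(\tau^2)$. Since $y$ is bounded, the stationarity error remains $O(\tau^2)$. □

## 7 Discussion and future work

The variable $r$ was introduced for the sake of linear algebra, but it also changes the worst-case behavior of the iteration. On $\mathcal P(\kappa)$, the linear update attains the optimal order $\epsilon^{-3/2}+\log\log\kappa$, while the reset with a fixed parameter costs at least a multiple of $\kappa\epsilon^{-3/2}$. This suggests that a solver should keep its lifted residual and measure the gap $F(x)-r$ in the norm $|\cdot|_x$, because the Euclidean gap can be large along good steps.

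Our results assume exact arithmetic and exact subproblem solutions, each of which may require several factorizations. Algorithm 2.1 requires valid values of $R$ and $\ell$, our constants are pessimistic, and we report no numerical experiments. An adaptive choice of $\sigma$ based on the potential in the proof of Theorem 1 is a natural next step. We do not know whether Theorem 6 extends to long steps with the dual regularization centered at $y_k$, which would combine it with the fast local convergence established by Orban and Soares Siqueira (2019).
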